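# Convergence orders for polynomial feedback laws without smoothness of the value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning of polynomial feedback laws by minimizing the averaged closed loop cost is analyzed for finite horizon problems with a constant control matrix and quadratic control cost. No regularity of the value function is assumed. The data are locally of class $C^s$, $1\le s\le2$, on the whole state space, and the dynamics satisfy a one-sided growth condition. Suppose that the data are Lipschitz in time, the computational domain is large enough, and the penalty is small enough. Then global minimizers of degree $n$ in time and space have mean excess cost $O((\log n/n)^s)$. A corresponding estimate is proved for data which are only continuous in time. The exponent $s$ is optimal in this class for every $s\in[1,2]$. If the optimal feedback jumps across a $C^1$ hypersurface in the set of initial conditions, then the excess cost is at least $cn^{-2}$, however smooth the data are.

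## 1. Introduction

Optimal feedback laws are determined by the gradient of the value function $V$, which solves a Hamilton-Jacobi-Bellman (HJB) equation. Grid methods for this equation are limited to small dimensions, and so global ansatz functions have received much attention. For polynomials we mention Galerkin methods [7], regression on open loop data [3], and convex relaxations [8]. Another approach [10, 14, 15] is to choose a function $v$ from an ansatz space so that the feedback generated by $\nabla v$ minimizes the cost, averaged over initial conditions.

For finite horizons, Kunisch and Vásquez-Varas [10, Theorem 1] bound the mean excess cost of the learned feedback by the error of approximating $V$ in $C([0,T];C^1)$. They assume that $V$ is $C^2$ in the state. This can fail for smooth data, because optimal controls need not be unique. Their later work [11], on infinite horizons, gives a quadratic bound for $V\in C^1$ and error bounds for semiconcave $V$. Under a Lyapunov condition it also constructs consistent smooth feedback laws when $V$ is Hölder continuous with exponent above $1/2$. In [12] this is used to prove convergence of the learning scheme, without a rate, and approximations which preserve semiconcavity are studied in [13].

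For convex relaxations, the rates in [9, 19] concern lower bounds for $V$ rather than the cost of a closed loop. The rational controllers of [8] are asymptotically optimal under an assumption on the existence of suitable densities. To our knowledge, the order of convergence of the learning scheme in the polynomial degree has not been determined for non-smooth $V$.

Here we determine the exponent in terms of the data alone. We work with data of class $C^s$, $1\le s\le2$, which satisfy a one-sided growth condition (Hypothesis 2.1). Let $\mathcal E$ denote the mean excess cost, and let $m$ and $n$ be the degrees in time and space. For a large enough domain and a small enough penalty, Theorem 1 gives
$$\mathcal E\le C\Big(\frac{\log n}{n}+\varpi\Big(\frac{\log m}{m}\Big)\Big)^s,$$
where $\varpi$ is a modulus of continuity of the data in time. The case $s=1$ is the regularity of the data used in [10]. No controllability is needed, and for $s<2$ the value function need not be semiconcave with linear modulus. Theorems 2 and 3 show that, for $m=n$, the exponent cannot be improved and that it stops growing at $s=2$.

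The proof does not approximate $V$. We smooth the density and the flux of the optimal trajectories and project their quotient onto gradients. The smoothed density turns out to be a supersolution of the continuity equation for every feedback near this projection. This replaces Gronwall's inequality, whose constant would be exponential in the Lipschitz constant of the feedback.

Several ingredients come from elsewhere. Smoothing density and flux together, and the weighted projection, are standard in optimal transport [2, Chapter 8]. Our commutator estimate is of the type introduced in [5]. Densities serve as certificates for closed loops in [18] and [8]. Proposition 1 adapts the translation argument of regularity by duality [6, 17], and the weighted maximum in the proof of Theorem 2 is Peetre's maximal function [16].

The paper is organized as follows. Section 2 collects facts on dynamic programming, and Section 3 formulates the learning problem. The smoothed density is studied in Section 4, and nearly optimal feedback laws are constructed in Section 5. Section 6 contains the convergence theorem and Section 7 the lower bounds.

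We close with some notation. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Without a subscript, $\nabla$ and $\operatorname{div}$ act on the state $y$. Positive constants $C,c$ may depend on the control problem and on the sets $\omega,\Omega$ below. They never depend on the degrees, the penalty, the smoothing parameters, or the feedback.

We use two classical facts [4, 20]. If $P$ is a polynomial of degree at most $n$ and $|P|\le1$ on $[-1,1]$, then $|P'(\xi)|\le n^2$ (Markov) and $|P'(\xi)|\le n(1-\xi^2)^{-1/2}$ (Bernstein) on this interval. If a function is holomorphic and bounded by $1$ inside the ellipse with foci $\pm1$ and sum of semi-axes $e^\delta$, then its $j$-th Chebyshev coefficient is at most $2e^{-j\delta}$ in modulus.

## 2. Control problem and dynamic programming

Let $T,\beta>0$ and $0\ne B\in\mathbb R^{d\times M}$. For $a=(t_0,y_0)$ and $u\in L^2((t_0,T);\mathbb R^M)$ consider
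$$J(a,u)=\int_{t_0}^T\Big(\ell(t,y)+\frac\beta2|u|^2\Big)dt+g(y(T)),\qquad y'=f(t,y)+Bu,\quad y(t_0)=y_0,$$
and set $V(a)=\inf_uJ(a,u)$. The following is assumed throughout, for some $s\in[1,2]$.

**Hypothesis 2.1.**

(a) The functions $f$, $\ell\ge0$ and $g\ge0$ are defined for all $t\in[0,T]$, $y\in\mathbb R^d$, and are continuous together with their first derivatives in $y$. If $s>1$, these derivatives are Hölder continuous in $y$ with exponent $s-1$ on bounded sets, uniformly in $t$.

(b) For every $R>0$ there is $C_R$ such that $f(t,y)\cdot(y-b)\le C_R(1+|y|^2)$ for all $t,y$ and $|b|\le R$.

Condition (b) holds if $f$ grows at most linearly. It also holds for a linear map plus the Allen-Cahn term $(-y_i^3)_{i=1}^d$. We only use two of its consequences, in which $\Pi$ is the orthogonal projection onto the range of $B$.

- **(G1)** States exist on bounded time intervals and are bounded in terms of $|y_0|$ and $\|u\|_{L^2}$.
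- **(G2)** As long as $|\Pi y|\le R$, the state is bounded in terms of $R$ and $|y_0|$, whatever the control.

They follow from Gronwall's inequality for $|y|^2$ and $|y-\Pi y|^2$, with $b=0$ and $b=\Pi y$ respectively.

We extend $f$ and $\ell$ constantly in time outside $[0,T]$, so that $J$ and $V$ are also defined for $t_0<0$. Let $\omega\neq\emptyset$ and $\Omega$ be bounded open sets in $\mathbb R^d$, with $\Omega$ convex and $\overline\omega\subset\Omega$. Put
$$\varpi(\sigma)=\sigma+\sup\big\{|f(t,y)-f(t',y)|+|\ell(t,y)-\ell(t',y)|:\ |t-t'|\le\sigma,\ y\in\overline\Omega\big\}.$$
This function is increasing and subadditive, and it tends to $0$ with $\sigma$. Let $\mathcal U_L$ be the set of $L$-Lipschitz controls on $[-2,T+1]$ which are bounded by $L$.

**Lemma 1.** *For every compact $A\subset[-2,T]\times\mathbb R^d$ there are $L$ and a Borel map $A\ni a\mapsto u_a\in\mathcal U_L$ with $J(a,u_a)=V(a)$. The functions $V$ and $J(\cdot,u)$ are Lipschitz on bounded subsets of $[-2,T]\times\mathbb R^d$, uniformly in $u\in\mathcal U_L$. Further, if $u\in\mathcal U_L$, $Z=(\sigma,z)$, $|Z|\le1$ and $a\pm Z\in[-2,T]\times\overline\Omega$, then*
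$$J(a+Z,u)+J(a-Z,u)-2J(a,u)\le C\big(|Z|^s+|\sigma|\varpi(|\sigma|)\big).\tag{2.1}$$

*Proof.* By (G1) and the Arzelà-Ascoli theorem, weak convergence of controls implies uniform convergence of states. Hence optimal controls exist. Comparison with $u=0$ bounds their $L^2$ norms, and thus their states, uniformly on $A$. For any control define $p$ by
$$-p'=D_yf(t,y)^\top p+\nabla\ell(t,y),\qquad p(T)=\nabla g(y(T)).$$
An optimal control satisfies $\beta u=-B^\top p$. After constant extension it therefore lies in a fixed $\mathcal U_L$. This set is compact in the uniform norm and $J$ is continuous, so the measurable maximum theorem [1, Theorem 18.19] provides the Borel selection.

For $u\in\mathcal U_L$ the function $J(\cdot,u)$ is $C^1$, with
$$\nabla_{y_0}J=p(t_0),\qquad \partial_{t_0}J=-\ell(a)-\tfrac\beta2|u(t_0)|^2-p(t_0)\cdot(f(a)+Bu(t_0)).$$
These derivatives are locally bounded, uniformly in $u$. Since $A$ was arbitrary, the Lipschitz continuity of $V$ follows as well, and so does (2.1) for $s=1$.

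Let $s>1$. The states starting from $a$ and $a'$ differ by at most $C|a-a'|$ on their common time interval. By Gronwall's inequality the adjoint states differ there by at most $C|a-a'|^{s-1}$, and they are Lipschitz in time. Thus, on the segment from $a-Z$ to $a+Z$, the oscillation of $\nabla_{y_0}J$ is at most $C|Z|^{s-1}$. That of $\partial_{t_0}J$ is at most $C(|Z|^{s-1}+\varpi(|\sigma|))$. This gives (2.1). ∎

For a function $v$ we write $U_v=-\frac1\beta B^\top\nabla v$ and $F_v=f+BU_v$. By Lemma 1, $U_V$ is defined almost everywhere and is locally bounded. We need the following form of the verification identity.

**Lemma 2.** *Let $t_0\in[-2,T)$ and let $K\subset\mathbb R^d$ be compact and convex. Let $U$ be continuous on $[t_0,T]\times K$ and uniformly Lipschitz in $y$. Suppose that the solutions of $y'=f+BU(t,y)$ starting at time $t_0$ in an open set $O$ stay in $K$. Then, for almost every $y_0\in O$, the control $u(t)=U(t,y(t))$ satisfies*
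$$J(t_0,y_0,u)-V(t_0,y_0)=\frac\beta2\int_{t_0}^T|u(t)-U_V(t,y(t))|^2dt.\tag{2.2}$$

*Proof.* Consider a point where $V$ is differentiable. The dynamic programming principle, applied to constant controls and to a continuous optimal control, yields
$$\partial_tV+\ell+\nabla V\cdot f-\tfrac1{2\beta}|B^\top\nabla V|^2=0.$$
The maps $y_0\mapsto y(t)$ are bi-Lipschitz. By Fubini's theorem, almost every trajectory therefore spends zero time in any given null set of $\mathbb R^{1+d}$. Along almost every trajectory the chain rule then gives $\frac d{dt}V+\ell+\frac\beta2|u|^2=\frac\beta2|u-U_V|^2$ for almost all $t$. It remains to integrate. ∎

## 3. Formulation of the learning problem

We use the setting of [10]. Let $\mathcal D$ be the set of $v\in C([0,T];C^2(\overline\Omega))$ for which all solutions of
$$y'=F_v(t,y),\qquad y(t_0)=y_0,\qquad a=(t_0,y_0)\in[0,T]\times\omega,\tag{3.1}$$
exist up to time $T$ and stay in one compact subset of $\Omega$. For $v$ in the closure $\overline{\mathcal D}$, Gronwall's inequality shows that these solutions exist in $\overline\Omega$ and depend continuously on $v$, uniformly in $a$. Let $\mathcal V(a,v)$ be the cost of the control $U_v(t,y(t))$, and set
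$$\mathcal J(v)=\frac1{T|\omega|}\int_{(0,T)\times\omega}\mathcal V(a,v)\,da,\qquad E_v=\mathcal V(\cdot,v)-V\ge0,\qquad \mathcal E(v)=\frac1{T|\omega|}\int_{(0,T)\times\omega}E_v\,da .$$
The functionals $\mathcal J$ and $\mathcal E$ are continuous on $\overline{\mathcal D}$ and differ by a constant. Up to normalization, $\mathcal E$ is the $L^1$ error estimated in [10, Theorem 1].

Let $\mathcal P_{m,n}$ be the space of polynomials $\mathcal I(\theta)=\sum_{j\le m}\sum_{|\alpha|_1\le n}\theta_{j,\alpha}t^jy^\alpha$. For $\gamma>0$ and $r\in[0,1]$ the learning problem is
$$\min_{\theta:\ \mathcal I(\theta)\in\overline{\mathcal D}}\ \mathcal J(\mathcal I(\theta))+\gamma\Big(\frac{1-r}2|\theta|^2+r|\theta|_1\Big).\tag{3.2}$$

**Remark 1.** Lemma 2 gives $\mathcal E(v)\le C\|\nabla v-\nabla V\|_{L^\infty((0,T)\times\Omega)}^2$ for $v\in\overline{\mathcal D}$. This is the finite horizon form of the quadratic bound in [11]. If $\nabla V$ jumps, its right-hand side does not tend to zero along any sequence of polynomials.

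## 4. Smoothing the optimal trajectories

Let $k$ be the rank of $B$. We apply the singular value decomposition of $B$, rescale the coordinates, and discard the control components in $\ker B$. In this way we may assume in Sections 4 and 5 that
$$\beta=1,\qquad y=(x,w)\in\mathbb R^k\times\mathbb R^{d-k},\qquad Bu=(u,0),\qquad U_v=-\nabla_xv.$$
If $k=d$, the variable $w$ is absent. This linear change preserves $\mathcal P_{m,n}$, $\mathcal E$, Hypothesis 2.1(a), (G1) and (G2). It changes $\varpi$ by at most a constant factor.

Choose $R_0$ with $\omega\subset[-R_0+1,R_0-1]^d$, and apply Lemma 1 to
$$A=[-1,T]\times[-R_0,R_0]^d.$$
For $a\in A$ let $t_a$ be its time component, and let $y_a$ be the state on $[t_a,T+1]$ which starts from $a$ with control $u_a$. These curves are uniformly bounded and uniformly Lipschitz. Fix $R$ with $|y_a|_\infty\le R-2$ for all $a\in A$, and put $Q=[-R,R]^k$. By (G2) there is $R'\ge R$ such that every trajectory from $[0,T]\times\omega$ satisfies $|w|_\infty<R'$ as long as $x$ has stayed in $Q$ and $t\le T$. The box
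$$K=Q\times[-R',R']^{d-k}$$
does not depend on $\Omega$. In Sections 4 and 5 we assume that $K\subset\Omega$.

Let $0<\tau\le h\le1$ satisfy $\varpi(\tau)\le h$. For $Z=(\sigma,z)\in\mathbb R\times\mathbb R^d$ define
$$\langle Z\rangle=\Big(1+\frac{\sigma^2}{\tau^2}+\frac{z_1^2+\dots+z_d^2}{h^2}\Big)^{1/2},\qquad\eta(Z)=\tau^{-1}h^{-d}\langle Z\rangle^{-2d-4}.$$
Direct computation and the subadditivity of $\varpi$ give
$$\int\langle Z\rangle^2\eta\,dZ\le C,\quad|\nabla_z\eta|\le\frac{C\eta}{h\langle Z\rangle},\quad\max(h,|Z|)\le h\langle Z\rangle,\quad\varpi(|\sigma|)\le2h\langle Z\rangle.\tag{4.1}$$
Let $\mathbb D=\{\zeta\in\mathbb C^{1+d}:|\zeta_0|<c_0\tau,\ |\zeta_i|<c_0h\text{ for }i\ge1\}$. A shift by $\zeta\in\mathbb D$ changes the polynomial $\langle Z\rangle^2$ by at most $(d+1)(2c_0+c_0^2)\langle Z\rangle^2$. For small $c_0=c_0(d)$ it follows that $\eta(Z+\cdot)$ is holomorphic on $\mathbb D$ and
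$$|\eta(Z+\zeta)-\eta(Z)|\le\tfrac12\eta(Z)\qquad(Z\in\mathbb R^{1+d},\ \zeta\in\mathbb D).\tag{4.2}$$

For $(t,y)\in\mathbb R^{1+d}$ write $Z_a(t')=(t-t',y-y_a(t'))$. The smoothed density and flux are
$$\rho_0(t,y)=\int_A\int_{t_a}^{T+1}\eta(Z_a(t'))\,dt'da,\qquad q_0(t,y)=\int_A\int_{t_a}^{T+1}u_a(t')\,\eta(Z_a(t'))\,dt'da .$$
Since $|y-y_a(t')|\ge(|x|_\infty-R+2)_+$, integration in $t'$ gives
$$\rho_0(t,y)\le Ch^{-d}\big(1+h^{-1}(|x|_\infty-R+2)_+\big)^{-2d-3}.\tag{4.3}$$

To keep all closed loop trajectories in $K$, we reflect these functions. Let $\mathcal G$ be the group generated by the reflections in the faces of $Q$. The cubes $GQ$, $G\in\mathcal G$, tile $\mathbb R^k$, and the linear part $G'$ of $G$ is diagonal with entries $\pm1$. Set
$$\rho(t,x,w)=\sum_{G\in\mathcal G}\rho_0(t,Gx,w),\qquad q(t,x,w)=\sum_{G\in\mathcal G}G'q_0(t,Gx,w).$$
By (4.2) and (4.3), both series converge locally uniformly on $\mathbb R^{1+d}+\mathbb D$ to holomorphic functions. At real points,
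$$|\rho(\cdot+\zeta)-\rho|\le\tfrac12\rho,\qquad|q(\cdot+\zeta)|\le2L\rho\qquad(\zeta\in\mathbb D).\tag{4.4}$$
Moreover $\rho\circ G=\rho$ and $q\circ G=G'q$. In particular, $\rho$ and $q$ are $4R$-periodic in each $x_i$.

**Lemma 3.** *The following hold on $[0,T]\times K$.*

*(a) $ch^{d+4}\le\rho\le Ch^{-d}$, $\ |\nabla\rho|\le C\rho/h$, $\ \rho-\rho_0\le Ch^2$, and $\int_0^T\!\int_K\rho\le C$.*

*(b) Where $|x|_\infty\ge R-1$, we have $\rho\le Ch^2$ and $|\nabla\rho|\le C\rho$.*

*(c) $\partial_t\rho+\operatorname{div}(f\rho)+\operatorname{div}_xq\ge c\mathbf 1_\omega-C\rho$.*

*Proof.* By (4.1), $|\nabla\rho_0|\le C\rho_0/h$ everywhere. If $|x|_\infty\ge R-1$, then $|Z_a(t')|\ge1$, and hence $|\nabla_z\eta|\le C\eta$ and $|\nabla\rho_0|\le C\rho_0$. For $x\in Q$ and $G\ne\mathrm{id}$ we have $|Gx|_\infty\ge R$. Together with (4.3) and $\int\eta\le C$, this gives all upper bounds in (a) and (b). For the lower bound, restrict the integral defining $\rho_0$ to $t_a\le0$ and $t'\in[t,t+\tau]$. There $\langle Z_a(t')\rangle\le C/h$.

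To prove (c), integrate $\frac d{dt'}\eta(Z_a(t'))=-\partial_\sigma\eta-y_a'\cdot\nabla_z\eta$ in $t'$ and $a$. On $[0,T]\times\mathbb R^d$ we obtain
$$\partial_t\rho_0+\operatorname{div}_xq_0=\int_A\eta((t,y)-a)\,da-\int_A\eta(Z_a(T+1))\,da-\int_A\int_{t_a}^{T+1}f(t',y_a(t'))\cdot\nabla_z\eta\,dt'da.\tag{4.5}$$
The first term on the right is at least $c\mathbf 1_\omega(y)$, because $A$ contains $[t-\tau,t]\times(y+[-h,h]^d)$ for $y\in\omega$.

For the second term, note that $\langle Z_a(T+1)\rangle\ge1/\tau\ge1/h$. Thus, for $t'\in[T,T+1]$,
$$\langle Z_a(t')\rangle\le\langle Z_a(T+1)\rangle+C/h\le C\langle Z_a(T+1)\rangle .$$
Integrating over these $t'$ shows that $\int_A\eta(Z_a(T+1))\,da\le C\rho_0$.

For $y\in K$ we add $\operatorname{div}(f\rho_0)=\rho_0\operatorname{div}f+f\cdot\nabla\rho_0$ to (4.5). By (4.1), with $Z_a(t')=(\sigma,z)$,
$$|f(t,y)-f(t',y_a(t'))|\,|\nabla_z\eta|\le C\big(|z|+\varpi(|\sigma|)\big)|\nabla_z\eta|\le C\eta .$$
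This proves (c) for the pair $(\rho_0,q_0)$.

Finally, where $|x|_\infty\ge R$, identity (4.5) and $|\nabla_z\eta|\le C\eta$ give $\partial_t\rho_0+\operatorname{div}_xq_0\ge-C\rho_0$. Summing over $G\neq\mathrm{id}$ gives the same inequality for $(\rho-\rho_0,q-q_0)$ on $[0,T]\times K$. There we also have $|\operatorname{div}(f(\rho-\rho_0))|\le C(\rho-\rho_0)$, and (c) follows. ∎

Next we compare $q/\rho$ with the optimal feedback. The proof uses second differences of $J(\cdot,u)$, but only first differences of $V$.

**Proposition 1.** *We have*
$$\int_0^T\!\!\int_K\Big|\frac q\rho-U_V\Big|^2\rho\,dy\,dt\le Ch^s.$$

*Proof.* For $Z=(\sigma,z)$ with $|Z|\le1$ define
$$\Delta(a,Z)=J(a+Z,u_a)-V(a+Z),\qquad D(Z)=\int_{\{a\in A:\ t_a+\sigma\le T\}}\Delta(a,Z)\,da.$$
We first prove that
$$D(Z)\le Ch^s\langle Z\rangle^2.\tag{4.6}$$
By Lemma 1, $0\le\Delta\le C|Z|$. Hence the points with $t_a>T-|\sigma|$ contribute at most $C|Z|^2$ to $D(Z)$.

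On the remaining box $A'=A\cap\{t_a\le T-|\sigma|\}$ we add the nonnegative term $\Delta(a,-Z)$. Put $\delta_Z(a)=V(a)-V(a-Z)$. From (2.1) and $J(a,u_a)=V(a)$ we get
$$\Delta(a,Z)\le C\big(|Z|^s+|\sigma|\varpi(|\sigma|)\big)+\delta_Z(a)-\delta_Z(a+Z).$$
The integral of the last two terms over $A'$ equals $\int_{A'}\delta_Z-\int_{A'+Z}\delta_Z$. This is at most $C|Z|^2$, since $|\delta_Z|\le C|Z|$ and the symmetric difference of the two boxes has measure at most $C|Z|$. Now (4.1) gives (4.6).

Next consider
$$I=\int_A\int_{t_a}^{T+1}\!\int_0^T\!\!\int_K\eta(Z_a(t'))\,|u_a(t')-U_V(t,y)|^2\,dy\,dt\,dt'da .$$
Let $\delta\in(0,\frac12)$ be a constant, to be fixed below. Since $\int|Z|^2\eta\le Ch^2$, the region $|Z_a(t')|>\delta$ contributes at most $Ch^2$. For the same reason, replacing $u_a(t')$ by $u_a(t)$ costs a factor $2$ and a term $Ch^2$. In the remaining integral we substitute $\sigma=t-t'$, so that $|\sigma|\le\delta$ and $t_a+\sigma\le t\le T$.

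Fix $a,\sigma,t$. For $|z|<\frac12$ let $Y(z)$ be the state at time $t$ which starts from $a+(\sigma,z)$ with control $u_a$. The map $Y$ is a diffeomorphism onto its image and is bi-Lipschitz with uniform constants. Its image therefore contains a ball of fixed radius around $Y(0)$. Gronwall's inequality and the Lipschitz continuity of trajectories give
$$|Y(0)-y_a(t-\sigma)|\le C|\sigma|.$$
We can thus fix $\delta$ so that every $y$ with $|y-y_a(t-\sigma)|\le\delta$ has the form $Y(z)$. For such $y$ we have $|z|\le C(|y-y_a(t-\sigma)|+|\sigma|)$. As $\tau\le h$, this implies
$$\eta(\sigma,y-y_a(t-\sigma))\le C\eta(\sigma,z).$$

We change variables from $y$ to $z$ and integrate first in $t\in[t_a+\sigma,T]$. By Lemma 2 with $U(t,y)=u_a(t)$, the time integral of $|u_a-U_V|^2$ equals $2\Delta(a,(\sigma,z))$ for almost every $z$. Therefore, by (4.6) and (4.1),
$$I\le Ch^2+C\int_{|Z|\le1}\eta(Z)D(Z)\,dZ\le Ch^s.$$
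Finally, $|q-q_0|\le L(\rho-\rho_0)$. By Jensen's inequality, the integral in the statement is at most $I+C\int_0^T\!\int_K(\rho-\rho_0)$. Lemma 3(a) concludes the proof. ∎

## 5. Nearly optimal feedback laws

The field $q/\rho$ need not be a gradient, so we project it. Let $\mathbb T=\mathbb R^k/4R\mathbb Z^k$. For each $(t,w)$ let $\psi(t,\cdot,w)\in H^1(\mathbb T)$ be the unique solution with mean zero of
$$\operatorname{div}_x(\rho\nabla_x\psi+q)=0.\tag{5.1}$$

**Lemma 4.** *The function $\psi$ is real analytic on $\mathbb R^{1+d}$. It extends holomorphically to $([0,T]\times K)+\frac12\mathbb D$, where $|\psi|\le Ch^{-2d-2}$. Further, $\partial_{x_i}\psi=0$ for $x_i=\pm R$, and*
$$\int_0^T\!\!\int_K|U_\psi-U_V|^2\rho\,dy\,dt\le Ch^s.\tag{5.2}$$

*Proof.* We use the classical device of treating translations as complex parameters. Fix $(t,w)$. Let $\mathcal H$ be the space of complex $H^1(\mathbb T)$ functions with mean zero, with the norm $(\int_{\mathbb T}|\nabla_x\phi|^2\rho(t,x,w)\,dx)^{1/2}$. The operator $-\operatorname{div}_x(\rho\nabla_x\,\cdot)$ is an isometry from $\mathcal H$ onto its dual.

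By (4.4), replacing $\rho$ by $\rho(\cdot+\zeta)$, $\zeta\in\mathbb D$, changes this operator by at most $\frac12$ in norm. A Neumann series shows that (5.1) with the shifted coefficients has a unique solution $\psi^\zeta\in\mathcal H$. It is holomorphic in $\zeta$ and satisfies
$$\|\psi^\zeta\|_{\mathcal H}\le4L\Big(\int_{\mathbb T}\rho\,dx\Big)^{1/2}.$$

For real $\zeta$, uniqueness gives $\psi^\zeta(x)=\psi((t,x,w)+\zeta)$. Hence $\partial_{x_i}\psi^\zeta=\partial_{\zeta_i}\psi^\zeta$ for $1\le i\le k$, first for real $\zeta$ and then on $\mathbb D$ by the identity theorem. So $\zeta\mapsto\psi^\zeta$ is holomorphic with values in $H^k(\mathbb T)\subset C(\mathbb T)$. This gives a holomorphic extension of $\psi$ around every real point. The extensions agree on overlaps, because these are convex and meet $\mathbb R^{1+d}$.

If $t\in[0,T]$ and $|w|_\infty\le R'$, then Lemma 3(a) and Poincaré's inequality yield $\|\psi^\zeta\|_{L^2}\le Ch^{-d-2}$. Cauchy's estimates give $\|\psi^\zeta\|_{H^k}\le Ch^{-d-2-k}$ on $\frac12\mathbb D$, which proves the asserted bound.

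By uniqueness, $\psi\circ G=\psi$ for $G\in\mathcal G$. This gives the boundary condition. Now test (5.1) with the $\mathcal G$-invariant extension of $(\psi-V)(t,\cdot,w)|_Q$, which is Lipschitz. By symmetry,
$$\int_Q(U_\psi-q/\rho)\cdot(U_\psi-U_V)\,\rho\,dx=0.$$
The Cauchy-Schwarz inequality and Proposition 1 imply (5.2). ∎

Fix an even function $\chi_0\in C^\infty(\mathbb R)$ which vanishes on $[-R+1,R-1]$ and satisfies $\chi_0'(R)=2+\max_{[0,T]\times K}|f|$. Set $\chi(x)=\sum_{i=1}^k\chi_0(x_i)$. This function does not depend on $h$ or $\tau$.

**Proposition 2.** *Let $v\in C([0,T];C^2(\overline\Omega))$, and suppose that $\tilde v=v-\psi-\chi$ satisfies*
$$|\nabla_x\tilde v|\le h,\qquad|\Delta_x\tilde v|\le1\qquad\text{on }[0,T]\times K.\tag{5.3}$$
*Then $v\in\mathcal D$ and $\mathcal E(v)\le Ch^s$.*

*Proof.* A solution of (3.1) starts in the interior of $K$. By the choice of $R'$, it can first reach $\partial K$ only on a face $x_i=\pm R$. There Lemma 4 gives $\pm x_i'\le|f|-\chi_0'(R)+h<0$, which is impossible at a first hitting time. Thus all these solutions stay in $K$, and $v\in\mathcal D$.

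By (5.1), $\operatorname{div}_x(\rho U_\psi)=\operatorname{div}_xq$. By Lemma 3(a), (b) and (5.3),
$$|\operatorname{div}_x(\rho\nabla_x\chi)|+|\operatorname{div}_x(\rho\nabla_x\tilde v)|\le C\rho.$$
Lemma 3(c) therefore gives, with a constant $C_1$ independent of $v,h,\tau$,
$$\partial_t\rho+\operatorname{div}(F_v\rho)+C_1\rho\ge c\mathbf 1_\omega\qquad\text{on }[0,T]\times K.\tag{5.4}$$

For $(t,y)\in[0,T]\times K$ let $Y$ be the backward solution of $Y'=F_v(\cdot,Y)$ with $Y(t)=y$. Let $\mathcal T$ be the set of times $t_0\in[0,t]$ at which $Y$ is defined and lies in $\omega$. Put
$$j(t_0)=\exp\Big(-\int_{t_0}^t\operatorname{div}F_v(t',Y(t'))\,dt'\Big),\qquad\mu(t,y)=\int_{\mathcal T}j(t_0)\,dt_0 .$$
Lemma 2 and Liouville's formula for the Jacobian of the flow show that
$$\mathcal E(v)=\frac1{2T|\omega|}\int_0^T\!\!\int_K|U_v-U_V|^2\mu\,dy\,dt.$$
If $t_1\in\mathcal T$, then $Y$ stays in $K$ on $[t_1,t]$. On this interval (5.4) implies
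$$\frac d{dt'}\Big(e^{C_1t'}j(t')\rho(t',Y(t'))\Big)\ge c\,j(t')\mathbf 1_{\mathcal T}(t').$$
Integrating and letting $t_1$ tend to $\inf\mathcal T$, we find $\mu\le C\rho$. Consequently
$$\mathcal E(v)\le C\int_0^T\!\!\int_K\big(|U_\psi-U_V|^2+|\nabla_x\chi|^2+h^2\big)\rho\,dy\,dt\le Ch^s,$$
by (5.2) and Lemma 3(a), (b). ∎

## 6. Convergence of the polynomial learning problem

We return to the original coordinates and state the main result.

**Theorem 1.** *Let Hypothesis 2.1 hold with $s\in[1,2]$. There is $R_*$, depending only on the control problem and on $\omega$, with the following property. If $\Omega$ contains the ball $\{|y|\le R_*\}$, then there are $C$ and $n_0$ such that the following hold.*

*(i) For all $m,n\ge n_0$, $\gamma>0$ and $r\in[0,1]$, problem (3.2) has a solution, and every solution $\theta$ satisfies*
$$\mathcal E(\mathcal I(\theta))\le C\Big(\frac{\log n}n+\varpi\Big(\frac{\log m}m\Big)\Big)^s+\gamma\,C^{m+n}.\tag{6.1}$$

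*(ii) If $f$ and $\ell$ are Lipschitz in $t$ on $[0,T]\times\overline\Omega$, $m=n$, and $\gamma\le n^{-2}C^{-2n}$, then $\mathcal E(\mathcal I(\theta))=O((\log n/n)^s)$.*

*(iii) Consider a sequence of solutions for which the right-hand sides of (6.1) are summable. For almost every $(t_0,y_0)\in(0,T)\times\omega$, the closed loop controls form a relatively compact sequence in $L^2((t_0,T);\mathbb R^M)$, and all its accumulation points are optimal. In case (ii) with $s>1$, this applies to the full sequence $n\ge n_0$.*

*Proof.* Choose $R_*$ so that the ball contains the set which corresponds to $K$, and work in the coordinates of Section 4. For a constant $\Lambda\ge1$, to be fixed below, put
$$\tau=\Lambda\frac{\log m}m,\qquad h=\Lambda\frac{\log n}n+\varpi(\tau).$$
For large $m,n$ these parameters are admissible, and $h\ge1/n$ and $h\ge\tau\ge1/m$.

We expand $\psi=\sum_\alpha\psi_\alpha(t)T_\alpha(y)$ in the tensor Chebyshev polynomials of $K$. After scaling each interval to $[-1,1]$, the domain in Lemma 4 contains a product of ellipses. Their sums of semi-axes are $e^{c\tau}$ in time and $e^{ch}$ in space. Hence each $\psi_\alpha$ is holomorphic in the time ellipse and bounded there by $Ch^{-2d-2}e^{-ch|\alpha|_1}$. By Markov's inequality, $\|T_\alpha\|_{C^2(K)}\le C(1+|\alpha|_1)^4$.

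Discard the terms with $|\alpha|_1>n$, and truncate the Chebyshev series of each remaining $\psi_\alpha$ at degree $m$. The resulting error in $C([0,T];C^2(K))$ is at most
$$Ch^{-3d-6}\big(e^{-cnh}+\tau^{-1}e^{-cm\tau}\big)\le Ch^{-3d-6}\big(n^{-c\Lambda}+m^{1-c\Lambda}\big).$$
We fix $\Lambda$ with $c\Lambda\ge3d+9$, so that this is at most $Ch^2$. The fixed smooth function $\chi$ is approximated in $C^2(K)$ by its Chebyshev sum of total degree $n$ with error $O(n^{-2})$.

Adding the two approximations gives a polynomial $\mathcal I(\vartheta)\in\mathcal P_{m,n}$ which satisfies (5.3) for large $m,n$. By Proposition 2,
$$\mathcal I(\vartheta)\in\mathcal D,\qquad\mathcal E(\mathcal I(\vartheta))\le Ch^s.$$
The Chebyshev coefficients of $\mathcal I(\vartheta)$ are at most $Cn^{2d+2}$. A Chebyshev polynomial of degree $j$, composed with a fixed affine function, has monomial coefficients of $\ell^1$ norm at most $C^j$. Thus $|\vartheta|_1\le C^{m+n}$, also in the original coordinates.

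The feasible set of (3.2) is closed and contains $\vartheta$. The objective is continuous and coercive, so a solution $\theta$ exists. Comparison with $\vartheta$ gives $\mathcal E(\mathcal I(\theta))\le Ch^s+\gamma C^{m+n}$. Since $\varpi(\Lambda\sigma)\le(\Lambda+1)\varpi(\sigma)$, this proves (i). Assertion (ii) is the case $\varpi(\sigma)\le C\sigma$.

For (iii) we argue as in [10], with summability replacing the passage to a subsequence. By monotone convergence, the closed loop controls $u_j$ satisfy $J(a,u_j)\to V(a)$ for almost every $a$. For such $a$ they are bounded in $L^2$. Along a weakly convergent subsequence the states converge uniformly, so the limit is optimal by lower semicontinuity. Convergence of the costs then forces convergence of the $L^2$ norms, and hence strong convergence. ∎

**Remark 2.** The proof uses only the competitor $\vartheta$. Hence (6.1) remains true for every finite set of monomials whose span contains $\mathcal P_{m,n}$. This includes the hyperbolic cross ansatz of [10] with spatial order at least $(n+1)^d$. Proposition 2 is not tied to polynomials at all: it bounds the minimal excess cost in any ansatz family which contains a function satisfying (5.3).

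## 7. Lower bounds and examples

In this section $\Omega$ is arbitrary, and the constants do not depend on it. We impose no bound on the polynomials or on their derivatives. The bounds which we need are derived from the cost.

**Lemma 5.** *Let $v\in\overline{\mathcal D}$.*

*(a) Let $\mathcal C\subset[0,T]\times\omega$ be a closed cube of side $\varrho$. If $|U_v|\le H$ and $|U_v-U_V|\ge b$ almost everywhere on $\mathcal C$, then*
$$\int_{\mathcal C}E_v\,da\ge\frac{c\,b^2\varrho^{d+2}}{1+H}.$$

*(b) Let $\mathcal C_0\subset[0,T]\times\omega$ be a fixed closed box with nonempty interior. If $v\in\mathcal P_{n,n}$ and $\mathcal E(v)\le1$, then $|U_v|\le Cn^{2d+4}$ on $\mathcal C_0$.*

*Proof.* A trajectory starting in the concentric cube of side $\varrho/2$ stays in $\mathcal C$ for a time $c\varrho/(1+H)$. Almost every trajectory spends zero time in the exceptional null set. So (a) follows from Lemma 2.

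For (b) put $H=\max_{\mathcal C_0}|U_v|$. We may assume that $H\ge1+4\|U_V\|_{L^\infty(\mathcal C_0)}$. By Markov's inequality, $|U_v|\ge H/2$ on a cube of side $cn^{-2}$ in $\mathcal C_0$. Part (a) with $b=H/4$ gives $cHn^{-2d-4}\le T|\omega|$. ∎

### 7.1 Discontinuous optimal feedback

We say that $U_V$ *jumps* if there are an open ball $O\subset(0,T)\times\omega$, a number $b>0$, and a function $\Theta\in C^1(O)$ with the following properties. The function $\Theta$ vanishes at the center of $O$, it has no critical point, and
$$|U_V(a)-U_V(a')|\ge4b\quad\text{for almost all }(a,a')\in O^2\text{ with }\Theta(a)>0>\Theta(a').$$

**Theorem 2.** *Let Hypothesis 2.1 hold and suppose that $U_V$ jumps. Then there is $c>0$ such that $\mathcal E(v)\ge cn^{-2}$ for all $n\ge1$ and $v\in\mathcal P_{n,n}\cap\overline{\mathcal D}$.*

*Proof.* The spaces are nested, so we may take $n$ large. We may also assume that $\mathcal E(v)\le n^{-2}$. Let $a_0$ be the center of $O$. Put $\mathcal C_i=\{|a-a_0|_\infty\le i\varrho\}$ for $i=1,\dots,4$, with $\varrho\le1$ fixed so that $\mathcal C_4\subset O$.

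The surface $\Sigma=\{\Theta=0\}\cap\mathcal C_1$ has positive $d$-dimensional measure. For every $a$, the surface integral of $(1+n|a-\cdot|)^{-d-1}$ over $\Sigma$ is at most $Cn^{-d}$. By Fubini's theorem there is $a_1\in\Sigma$ such that, with $N(a)=1+n|a-a_1|$,
$$\int_OE_v\,N^{-d-1}da\le Cn^{-d}\mathcal E(v).\tag{7.1}$$

Let $\nu=2d+4$, and let $H=\max_{\mathcal C_4}|U_v|N^{-\nu}$ be attained at $a_*$. We claim that
$$|\nabla_{t,y}U_v|\le CnHN^\nu\qquad\text{on }\mathcal C_3.\tag{7.2}$$
With the Chebyshev polynomial $T_{2n+1}$ define
$$P(\xi)=\Big(\frac{T_{2n+1}(\xi)}{(2n+1)\xi}\Big)^\nu.$$
This is an even polynomial with $P(0)=1$ and $|P(\xi)|\le C(1+n|\xi|)^{-\nu}$ on $[-1,1]$. Let $a\in\mathcal C_3$ and let $e_i$ be a coordinate vector. The polynomial $P(\xi)U_v(a+\varrho\xi e_i)$ has degree at most $(2\nu+1)n$ and is bounded by $CHN(a)^\nu$ on $[-1,1]$. Bernstein's inequality at $\xi=0$ gives (7.2).

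Next we show that $H\le C$. If $a_*\notin\mathcal C_2$, then $N(a_*)\ge n\varrho$, and this follows from Lemma 5(b). Otherwise put $H_*=HN(a_*)^\nu$. By (7.2), on a cube of side $c/n$ centered at $a_*$ we have $N\le2N(a_*)$ and $H_*/2\le|U_v|\le2H_*$. If $H\ge1+4\|U_V\|_{L^\infty(O)}$, then Lemma 5(a) and (7.1) yield
$$cHN(a_*)^{\nu-d-1}n^{-d-2}\le Cn^{-d-2}.$$
So $H\le C$ in all cases.

It now follows from (7.2) that $|U_v|\le C$ and $|U_v-U_v(a_1)|\le b$ on a cube of side $c/n$ centered at $a_1$. On at least one of the sets $\{\Theta>0\}$ and $\{\Theta<0\}$ we have $|U_V-U_v(a_1)|\ge2b$ almost everywhere. The gradient of $\Theta$ is uniformly continuous and bounded away from zero on $\mathcal C_4$. Hence the intersection of that set with the cube contains a smaller cube of side $c'/n$. Applying Lemma 5(a) there and using (7.1), we obtain $cn^{-d-2}\le Cn^{-d}\mathcal E(v)$. ∎

Thus, whenever Theorem 1(ii) applies with $s=2$ and $U_V$ jumps, the learned feedback satisfies
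$$cn^{-2}\le\mathcal E(\mathcal I(\theta))\le Cn^{-2}\log^2n .$$

Jumps occur for $C^\infty$ data. Take $d=M=1$, $B=\beta=1$, $f=\ell=0$, $T=2$ and $\omega=(-1,1)$. Let $g\ge\max(0,5-|y|)$ be smooth, with $g=5-|y|$ for $1\le|y|\le3$. For $0\le t\le1$ and $|y|<1$,
$$V(t,y)=\min_z\Big(g(z)+\frac{|z-y|^2}{2(2-t)}\Big)=5-|y|-\frac{2-t}2,$$
and hence $U_V=\operatorname{sign}y$.

### 7.2 Data of fractional smoothness

For $s<2$ we construct a problem whose optimal trajectories gather on a rapidly oscillating curve. The following lemma shows that a polynomial of fixed degree cannot produce the velocity of this curve.

**Lemma 6.** *For every $j\in\mathbb N$ there is $c_j>0$ such that*
$$\int_0^{2\pi}\min\Big\{1,\ |\xi(\zeta)-\cos(\varphi+\zeta)|^2+|P(\xi(\zeta),\zeta)+\sin(\varphi+\zeta)|^2\Big\}d\zeta\ge c_j$$
*for all $\varphi\in\mathbb R$, all measurable $\xi:[0,2\pi]\to\mathbb R$, and all polynomials $P$ in two variables of degree at most $j$.*

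*Proof.* Suppose that the integrals tend to zero along $(\varphi_i,\xi_i,P_i)$, with $\varphi_i\in[0,2\pi]$. Fix a norm on the polynomials of degree at most $j$. Along a subsequence, $\varphi_i\to\varphi$, the integrands tend to zero almost everywhere, and $(P_i,1)/(1+\|P_i\|)\to(P,\kappa)\ne(0,0)$. Then
$$P(\cos(\varphi+\zeta),\zeta)=-\kappa\sin(\varphi+\zeta)$$
for almost every $\zeta\in[0,2\pi]$, and by analyticity for all real $\zeta$.

The polynomial $P(\cos(\varphi+\zeta),\cdot)$ takes the same value at all points of $\zeta+2\pi\mathbb Z$. So it is the constant $-\kappa\sin(\varphi+\zeta)$. Replacing $\varphi+\zeta$ by its negative gives $\kappa=0$, and then $P=0$. This is a contradiction. ∎

**Theorem 3.** *Let $1<s<2$. Consider the system $x'=u$, $w'=0$ in $\mathbb R^2$, with $T=\beta=1$ and $\omega=(-1,1)^2$. There are costs $\ell,g$ satisfying Hypothesis 2.1 with this $s$, with $\ell$ Lipschitz in $t$, which have the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
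$$\mathcal E(v)\ge c_\varepsilon n^{-s-\varepsilon}\qquad\text{for all }n\ge1,\ v\in\mathcal P_{n,n}\cap\overline{\mathcal D}.$$

*Proof.* *Step 1: the data.* Put $\mu=1-s/2$ and
$$b_0(X)=X(1+X^2)^{-\mu/2},\qquad b_1(\varphi)=b_0(\cos\varphi)-\sin\varphi.$$
Then $0<b_0'\le1$ and $|b_1|\le2$. Define $X_0\ge6$ by $b_0(X_0)=6$. Choose $\Psi\in C^\infty(\mathbb R)$ such that $\Psi'$ has compact support, takes values in $[0,1]$, and equals $1$ on $[-X_0,X_0]$. Set
$$\Phi(X,\varphi)=\frac{(1+X^2)^{1-\mu/2}}{2-\mu}-\Psi(X)b_1(\varphi).$$
For $w>0$ define
$$\lambda(w)=e^{-1/w},\qquad\varphi(t,w)=\int_1^w\frac{dw'}{\lambda(w')}+t\lambda^{-\mu},\qquad W=\lambda^{2-\mu}\,\Phi(x/\lambda,\varphi).$$
For $w\le0$ put $\lambda=0$ and $W=|x|^{2-\mu}/(2-\mu)$. The costs are
$$\ell=\tfrac12W_x^2-W_t+C_0,\qquad g=W(1,\cdot)+C_0,$$
with $C_0$ so large that both are nonnegative. Explicitly,
$$\ell=\frac{x^2}{2(x^2+\lambda^2)^{\mu}}+\lambda^sL_1(x/\lambda,\varphi)+C_0,\qquad g=\frac{(x^2+\lambda^2)^{1-\mu/2}}{2-\mu}+\lambda^{2-\mu}L_2(x/\lambda,\varphi(1,w))+C_0 .$$
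Here $L_1,L_2$ are smooth, bounded with all derivatives, and satisfy $\partial_XL_i=0$ for large $|X|$. The terms containing them are zero for $w\le0$.

The first terms of $\ell$ and $g$ are homogeneous in $(x,\lambda)$ of degrees $s$ and $2-\mu\in(s,2)$, and they are smooth away from the origin. Since $\lambda$ is smooth, they have the required regularity.

For bounded $w>0$ and $i=1,2$ we have $\lambda^{(i)}=O(\lambda w^{-2i})$ and $\partial_w^i\varphi=O(\lambda^{-i})$. So the $y$-derivatives of order $i\le2$ of the second terms are $O(\lambda^{s-i})$. In particular, these terms and their gradients are continuous across $w=0$.

Take two points at distance $\delta$, and note that $\lambda$ is $1$-Lipschitz. If $\lambda\ge2\delta$ at one of them, we use the bound for $i=2$ on the segment between them. Otherwise we use the bound for $i=1$ at both points. In either case the gradients differ by at most $C\delta^{s-1}$. Thus Hypothesis 2.1 holds. Moreover, $\partial_t\ell=O(\lambda^{s-\mu})$ is bounded.

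For each $w$, the function $W+C_0(2-t)$ is a $C^1$ solution of the HJB equation with terminal value $g$, and $x'=-W_x$ has global solutions. By verification, $V=W+C_0(2-t)$. In particular, $U_V=-\lambda^{s/2}\Phi_X$ for $w>0$.

*Step 2: trajectories with small excess cost follow the curve $x=\lambda\cos\varphi$.* Along a solution of (3.1) with $w>0$, starting from $(t_0,x_0,w)$, put
$$X=x/\lambda,\qquad Y=X-\cos\varphi,\qquad e=\lambda^{-s/2}(U_v-U_V).$$
Then $E_v=\frac12\lambda^s\int_{t_0}^1e^2dt$, and
$$\lambda^\mu Y'=-b_2+e,\qquad b_2=\Phi_X-\sin\varphi.$$
For $|X|\le X_0$ we have $b_2=b_0(X)-b_0(\cos\varphi)$. For $|X|\ge X_0$ we have $|b_2-b_0(X)|\le3\le\frac12|b_0(X)|$. Hence $\Lambda(Y)=(1+Y^2)^{\mu/2}$ satisfies
$$\Lambda'(Y)b_2\ge c\min(Y^2,1),\qquad|\Lambda'(Y)|\le\min(|Y|,1).$$
We differentiate $\lambda^\mu\Lambda(Y)$ in time, use Young's inequality, and integrate. This gives
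$$\int_{t_0}^1\min(Y^2,1)\,dt\le C\int_{t_0}^1e^2dt+C(\lambda+|x_0|)^\mu.\tag{7.3}$$

*Step 3: reduction to a fixed degree.* Constants may now depend on $\varepsilon$. We may assume that $n$ is large and that $\mathcal E(v)\le1$. Let $h_n=n^{-1-\varepsilon/2}$. The interval $\{w:h_n\le\lambda(w)\le2h_n\}$ has length at least $c/\log^2n$. At least half of it is covered by non-overlapping subintervals $I=[w_1,w_1+2\pi h]$ with $h=\lambda(w_1)$.

On such a subinterval write $w=w_1+h\zeta$. Since $w^{-2}=O(\log^2n)$ there, we have, uniformly in $t$ and $I$ as $n\to\infty$,
$$\lambda/h=1+o(1),\qquad\varphi(t,w)=\varphi_1+\zeta+o(1),\qquad\text{where }\varphi_1=\varphi(t,w_1).$$

By Lemma 5(b), $|U_v|\le Cn^8$ on $[0,1]\times[-\frac12,\frac12]^2$. By repeated use of Bernstein's inequality, its $y$-derivatives of order $j+1$ are at most $C_jn^{j+9}$ for $|y|_\infty\le\frac14$. Let $P$ be the Taylor polynomial of degree $j$ at the origin of
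$$(\xi,\zeta)\mapsto h^{-s/2}U_v(t,h\xi,w_1+h\zeta).$$
The remainder on $[-3,3]\times[0,2\pi]$ is at most $C_jh^{-s/2}n^8(nh)^{j+1}$. We fix $j=j(\varepsilon)$ so large that this is $o(1)$.

Fix $t_0\le t$ and $x_0$, and regard $\xi=x(t)/h$ as a function of $\zeta$. Where $|Y|\le1$, we have $|\xi|\le3$ and $|b_2|\le|Y|$. Since $\lambda^{-s/2}U_v=e-b_2-\sin\varphi$, at these points
$$|\xi-\cos(\varphi_1+\zeta)|+|P(\xi,\zeta)+\sin(\varphi_1+\zeta)|\le C(|Y|+|e|)+o(1).$$
So the integrand in Lemma 6 is everywhere at most $C(\min(Y^2,1)+e^2)+o(1)$. For large $n$ it follows that
$$\int_I\big(\min(Y^2,1)+e^2\big)dw\ge c|I|.$$

Let $t_0\le\frac12$, integrate over $t\in[t_0,1]$, and insert (7.3). If $|x_0|$ is below a small constant and $n$ is large, the last term of (7.3) can be absorbed. We obtain $\int_IE_v\,dw\ge ch_n^s|I|$. Summing over $I$ and integrating in $(t_0,x_0)$ yields
$$\mathcal E(v)\ge\frac{c\,n^{-s-s\varepsilon/2}}{\log^2n}\ge c_\varepsilon n^{-s-\varepsilon}.\qquad∎$$

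**Remark 3.** For this problem, under the conditions of Theorem 1(ii), the learned feedback has excess cost $n^{-s+o(1)}$. These examples also satisfy Hypothesis 2.1 with $s=1$. Letting their exponent decrease to $1$ shows that no exponent above $1$ is valid for all $C^1$ data. Together with Section 7.1, this proves that the exponent in Theorem 1(ii) is optimal for every $s\in[1,2]$.

## 8. Conclusion

Under a one-sided growth condition, on a large enough domain and with a small enough penalty, the polynomial learning problem converges without any assumption on the value function. For $C^s$ data which are Lipschitz in time, the optimal worst-case exponent is $s$ for $1\le s\le2$, and smoother data do not raise it above $2$. The convergence result concerns global minimizers of the exactly averaged cost, and its constants depend on the dimension. We do not know whether the logarithm in Theorem 1 can be removed, or whether a better exponent holds for $s<2$ when $B$ is surjective.
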